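# Signal Recovery via Extended Orthogonal Matching Pursuit: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sahoo and Makur stated that $m+\lfloor\alpha m\rfloor$ iterations of Orthogonal Matching Pursuit (OMP), with $\alpha\in[0,1]$, recover a fixed $m$-sparse signal in $\mathbb R^d$ with high probability from $O\big(m\ln\frac{d}{\lfloor\alpha m\rfloor+1}\big)$ admissible random measurements. Their derivation assumes that the wrong selections of OMP are independent events. We give a short proof that needs no such assumption and obtains the same failure exponent. The setting is theirs: noise-free measurements, $m<d/2$, and a matrix with independent subgaussian columns and well-conditioned submatrices. Ties are broken in a fixed order. The proof has two steps. A dyadic decomposition shows that one fresh atom disturbs a run of OMP with probability at most $p$, where $p$ carries no factor for the number of iterations. A count of disjoint events then bounds the probability of selecting $k$ given wrong atoms by $(4p)^k$.**

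## I. Introduction

In compressed sensing (CS), a signal $\boldsymbol s\in\mathbb R^d$ with $m$ nonzero entries is observed through $\boldsymbol v=\boldsymbol{\Phi s}$, where $\boldsymbol\Phi\in\mathbb R^{N\times d}$. OMP searches for the support of $\boldsymbol s$ by choosing one column, or atom, of $\boldsymbol\Phi$ per iteration. The question is how many measurements $N$ it needs for a given number of iterations.

For exactly $m$ iterations, Tropp and Gilbert [2] showed that $N=O(m\ln d)$ random measurements recover a fixed signal. Fletcher and Rangan [3] sharpened the constant for Gaussian matrices. For longer runs, Zhang [4] showed that $30m$ iterations recover every $m$-sparse signal under the Restricted Isometry Property (RIP). Cohen, Dahmen and DeVore [5] simplified his argument, and Wang and Shim [6] lowered the count to $\lceil2.8m\rceil$. Livshitz and Temlyakov [7] reached $\lceil(1+\epsilon)m\rceil$ iterations for large $m$ and small isometry constants, when the coefficients are random or of comparable size.

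Sahoo and Makur [1] considered OMP$_\alpha$, which performs $m+\lfloor\alpha m\rfloor$ iterations. Their main theorem covers arbitrary coefficients and every $\alpha\in[0,1]$.

**Theorem 1** (Theorem 2 of [1])**.** *Let $1\le m<d/2$, $\alpha\in[0,1]$, and*

$$N\ge \mathrm C_0\,m\ln\frac{d}{\lfloor\alpha m\rfloor+1}.$$

*Let $\boldsymbol s\in\mathbb R^d$ be $m$-sparse, and let $\boldsymbol\Phi$ be an admissible $N\times d$ random matrix independent of $\boldsymbol s$. Then OMP, with ties broken in any fixed order, recovers $\boldsymbol s$ from $\boldsymbol{\Phi s}$ within $m+\lfloor\alpha m\rfloor$ iterations with probability greater than*

$$1-e^{-\mathrm c_0\frac Nm(\lfloor\alpha m\rfloor+1)}.$$

Admissibility is defined in Section III-A and includes Gaussian and Bernoulli matrices. The positive constants $\mathrm C_0,\mathrm c_0$ depend only on the constants of that definition, and in particular not on $\alpha$. The range $m<d/2$ is the one adopted in [1, Sec. IV]. Some such restriction is necessary, since the condition on $N$ is empty when $\alpha=1$ and $d=m+1$.

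The only earlier argument for Theorem 1 that we know is the one in [1, Sec. IV-D], and it leaves three points open.

1. It assumes that the wrong selections are independent events.
2. It applies the tail bound for an atom and an independent vector to the residual at which that very atom is selected.
3. It uses a lower bound on $\|\boldsymbol\Phi_I^T\boldsymbol r\|$, where $I$ is the support, that holds for $\boldsymbol r$ in the range of $\boldsymbol\Phi_I$. The residual generally leaves this range after one wrong selection.

Our proof avoids all three. It uses only orthogonal projections, the binary expansion of an integer, and elementary probability.

Its ingredients have precedents. Comparing OMP with a run on fewer atoms is the device of [2]. Avoiding a union bound over iterations is an idea of [3], realized there by Brownian motion for Gaussian atoms and runs without wrong selections. We use classical dyadic chaining in its place. The count of disjoint events adapts the random sampling argument of Clarkson and Shor [8]; see also [9].

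*Outline of the paper:* Section II records two elementary properties of OMP. Section III proves Theorem 1. Section IV treats unknown sparsity, and Section V closes with a discussion.

*Notations:* The columns of $\boldsymbol\Phi$ are $\varphi_j$, and $\boldsymbol\Phi_J$ is the submatrix indexed by $J$. The norm $\|\cdot\|$ is Euclidean. We fix $\boldsymbol s$, with support $I$ and $|I|=m$, and write

$$k=\lfloor\alpha m\rfloor+1.$$

Thus OMP$_\alpha$ performs $m+k-1\le2m$ iterations.

## II. Extended OMP for CS Recovery

The atoms $\varphi_i$, $i\in I$, are called *correct*. A *dictionary* is a finite ordered list of vectors that includes the correct atoms. Its other entries are called *wrong* atoms. Different entries count as different atoms even if they are equal as vectors. We analyze the following run of OMP.

**Algorithm 1** (Stopped run on a dictionary)**.** *Start with $\boldsymbol r_0=\boldsymbol v$. For $t=0,1,\dots$:*

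1. *Stop if $\boldsymbol r_t=0$ or if $k$ wrong atoms have been selected.*
2. *Let $\theta_t$ be the maximum of $|\langle\varphi,\boldsymbol r_t\rangle|$ over the dictionary, and select the first atom that attains it.*
3. *Let $\boldsymbol r_{t+1}$ be the component of $\boldsymbol v$ orthogonal to all atoms selected so far.*

Let $T$ be the number of selections. For a constant $\sigma>0$ fixed below, call a dictionary *regular* if every matrix $A$ made of at most $2m$ of its atoms satisfies $\|A\boldsymbol x\|\ge\sigma\|\boldsymbol x\|$ for all $\boldsymbol x$.

**Proposition 1.** *In a stopped run, $\theta_t>0$ for $t<T$, and $T\le m+k-1$. If $\boldsymbol\Phi$ is regular and its stopped run selects fewer than $k$ wrong atoms, then OMP$_\alpha$ recovers $\boldsymbol s$.*

*Proof.* For $t<T$ we have $0<\|\boldsymbol r_t\|^2=\langle\boldsymbol v,\boldsymbol r_t\rangle=\sum_{i\in I}s_i\langle\varphi_i,\boldsymbol r_t\rangle$. Hence $\theta_t>0$, and no atom is selected twice. Any $m+k-1$ atoms include either $k$ wrong ones or all correct ones, and in both cases the run stops.

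If fewer than $k$ wrong atoms are selected, then $\boldsymbol r_T=0$. The least-squares estimate $\hat{\boldsymbol s}$ then satisfies $\boldsymbol\Phi(\hat{\boldsymbol s}-\boldsymbol s)=0$, and $\hat{\boldsymbol s}-\boldsymbol s$ has at most $2m$ nonzero entries. Regularity gives $\hat{\boldsymbol s}=\boldsymbol s$. Any remaining iterations fit $\boldsymbol v$ with at most $2m$ atoms that include the correct ones, so they return $\boldsymbol s$ again. □

Say that a vector $\varphi$ *disturbs* a stopped run if $|\langle\varphi,\boldsymbol r_t\rangle|\ge\theta_t$ for some $t<T$.

**Proposition 2.** *A stopped run is unchanged by deleting wrong atoms that it does not select, or by inserting atoms that do not disturb it.*

*Proof.* Use induction on $t$. If the runs agree up to $\boldsymbol r_t$, then the atom originally selected next is still present and is still the first maximizer. □

## III. Analysis of OMP$_\alpha$

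### A. Admissible Measurements

We call $\boldsymbol\Phi$ *admissible* if the following hold with positive constants $\mathrm c_1,\mathrm c_2,\mathrm C_1,\sigma$.

- $(P_0)$ The columns are independent.
- $(P_2)$ For every column $\varphi$, fixed unit vector $\boldsymbol u$ and $\varepsilon>0$, we have $\mathbb P\{|\langle\varphi,\boldsymbol u\rangle|\ge\varepsilon\}\le2e^{-\mathrm c_2\varepsilon^2N}$.
- $(R)$ If $N\ge\mathrm C_1m\ln\frac dm$, then $\boldsymbol\Phi$ is regular with probability at least $1-e^{-\mathrm c_1N}$.

All three are among the assumptions of [1, Secs. IV-A and IV-B], where $(R)$ is the lower half of the RIP of order $2m$. Matrices with i.i.d. Gaussian or symmetric Bernoulli entries of mean zero and variance $1/N$ satisfy $(P_2)$ with $\mathrm c_2=1/2$, and they satisfy $(R)$ by [10]. For readers who take admissibility to mean only the list $(P_0)$–$(P_3)$ of [1], the Appendix derives $(R)$ from that list.

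### B. Approach to the proof of Theorem 1

On a regular matrix, failure requires $k$ wrong atoms, and there are at most $(ed/k)^k$ sets of that size. It is therefore enough to bound the probability for one set by $(Ce^{-cN/m})^k$.

Two losses must be avoided. A union bound over iterations would cost a factor of order $m$ per atom, and a union bound over orders of selection would cost $k!$. Either loss would turn $\ln\frac dk$ into $\ln d$. Proposition 3 avoids the first, and Proposition 4 avoids the second. Put

$$\mathrm c_3=\frac{\mathrm c_2\sigma^2}{36^2},\qquad p=4e^{-\mathrm c_3N/m}.$$

### C. Events of wrong selection

**Proposition 3.** *Fix a regular dictionary. A random vector $\varphi$ that satisfies $(P_2)$ disturbs its stopped run with probability at most $p$.*

*Proof.* We may assume $p<1$. List the first $T-1$ selected atoms in order, followed by the remaining correct atoms. The list has at most $m+k-1\le2m$ members. Let $A_b$ be the matrix of its first $b$ members, or of all of them if $b$ exceeds its length. Let $Q_b$ be the orthogonal projection onto the range of $A_b$, with $Q_0=0$. Choose a power of two $M$ with $2m\le M<4m$. Then $Q_M\boldsymbol v=\boldsymbol v$, so

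$$\boldsymbol r_t=(Q_M-Q_t)\boldsymbol v\qquad(t<T).$$

For an integer interval $B=[a,b)$, put $\boldsymbol w_B=(Q_b-Q_a)\boldsymbol v$. If $t<T$ and $t\le a$, then $\boldsymbol w_B=(Q_b-Q_a)\boldsymbol r_t$, and hence

$$\|\boldsymbol w_B\|\le\|Q_b\boldsymbol r_t\|\le\frac{\|A_b^T\boldsymbol r_t\|}{\sigma}\le\frac{\theta_t\sqrt{b-t}}{\sigma}.\tag{1}$$

The second inequality is regularity. The third holds because the first $t$ entries of $A_b^T\boldsymbol r_t$ vanish and the others are at most $\theta_t$ in magnitude.

For $0\le\ell\le\log_2M$, divide $[0,M)$ into $2^\ell$ equal intervals, called the blocks of level $\ell$. Let $\varepsilon=\sigma/(36\sqrt m)$. By $(P_2)$, the inequalities

$$|\langle\varphi,\boldsymbol w_B\rangle|\le(\ell+1)\,\varepsilon\,\|\boldsymbol w_B\|\tag{2}$$

hold for all levels $\ell$ and all blocks $B$ of level $\ell$, except with probability at most

$$\sum_{\ell\ge0}2^{\ell+1}e^{-(\ell+1)^2\mathrm c_3N/m}\le\sum_{\ell\ge0}(p/2)^{\ell+1}\le p.$$

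Suppose that (2) holds, and let $t<T$. Write $M-t$ as a sum of distinct powers of two, and cut $[t,M)$ into intervals of these lengths, in increasing order. The pieces are blocks of distinct levels, and their vectors $\boldsymbol w_B$ add up to $\boldsymbol r_t$. A piece $[a,b)$ of level $\ell$ satisfies $b-t<2(b-a)=2M2^{-\ell}<9m2^{-\ell}$. Thus (1) and (2) give

$$|\langle\varphi,\boldsymbol r_t\rangle|\le\frac{3\varepsilon\sqrt m}{\sigma}\,\theta_t\sum_{\ell\ge0}(\ell+1)2^{-\ell/2}=\frac{\theta_t}{12\,(1-2^{-1/2})^2}<\theta_t.$$

So $\varphi$ does not disturb the run. □

For $J\subseteq I^c$ with $|J|=k$, let $E_J$ be the event that $\boldsymbol\Phi_{I\cup J}$ is regular and its stopped run selects every atom indexed by $J$.

**Proposition 4.** *Under $(P_0)$ and $(P_2)$, we have $\mathbb P(E_J)\le(4p)^k$.*

*Proof.* Let $L=\lceil1/(2p)\rceil$. Form a large dictionary from $\boldsymbol\Phi_{I\cup J}$ by replacing each wrong atom, at its place in the order, with $L$ random vectors of the same distribution. These copies are independent of one another and of $\boldsymbol\Phi_I$.

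Keeping the correct atoms and one copy of each wrong atom gives a small dictionary $D$. There are $L^k$ such choices. By $(P_0)$, each has the distribution of $\boldsymbol\Phi_{I\cup J}$. Let $G_D$ be the event that

- $D$ is regular and its stopped run selects all $k$ of its wrong atoms, and
- none of the other $k(L-1)$ copies disturbs this run.

The first condition has probability $\mathbb P(E_J)$. Given the atoms of $D$, the other copies are still independent with their original distributions. Proposition 3 and the inequality $(L-1)p\le\frac12$ therefore give

$$\mathbb P(G_D)\ge\mathbb P(E_J)\big(1-(L-1)p\big)^k\ge2^{-k}\,\mathbb P(E_J).$$

On $G_D$, Proposition 2 shows that the wrong atoms selected by the stopped run on the *large* dictionary are exactly those of $D$. That run has only one outcome, so the $L^k$ events $G_D$ are disjoint. Hence $L^k2^{-k}\,\mathbb P(E_J)\le1$, and $\mathbb P(E_J)\le(2/L)^k\le(4p)^k$. □

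### D. Proof of Theorem 1

Set $\mathrm c_0=\frac14\min\{\mathrm c_1,\mathrm c_3\}$ and $\mathrm C_0=\max\{3\mathrm C_1,6/\mathrm c_0\}$. Let $\rho=d/k$, so that $\rho\ge\frac{2m+1}{m+1}\ge\frac32$. Since $k\le2m$, we have $d/m\le2\rho\le\rho^3$. Thus $N\ge\mathrm C_1m\ln\frac dm$, and $(R)$ applies.

Let $E_{\rm fail}$ be the event that $\boldsymbol\Phi$ is not regular or its stopped run selects $k$ wrong atoms. Outside this event, OMP$_\alpha$ recovers $\boldsymbol s$ by Proposition 1. If $\boldsymbol\Phi$ is regular and its stopped run selects $k$ wrong atoms, with index set $J$, then $E_J$ occurs by Proposition 2. So Proposition 4 gives

$$\mathbb P(E_{\rm fail})\le e^{-\mathrm c_1N}+\binom{d-m}{k}(4p)^k\le e^{-\mathrm c_1N}+\left(16e\rho\,e^{-\mathrm c_3N/m}\right)^k.\tag{3}$$

Put $q=e^{-\mathrm c_0Nk/m}$. The hypothesis on $N$ gives $e^{\mathrm c_0N/m}\ge\rho^6$, so $q<\frac12$. The first term of (3) is at most $q^2$, because $k\le2m$ and $\mathrm c_1\ge4\mathrm c_0$. The second is also at most $q^2$, because $16e\rho\le\rho^{12}\le e^{2\mathrm c_0N/m}$ and $\mathrm c_3\ge4\mathrm c_0$. Therefore $\mathbb P(E_{\rm fail})\le2q^2<q$. □

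## IV. OMP with Unknown Sparsity

The scheme OMP$_\infty$ of [1, Sec. V] iterates until the residual is zero, so it does not need to know $m$. Its guarantee follows at once.

**Corollary 1.** *Let $1\le m<d/2$ and $N\ge\mathrm C_0m\ln\frac dm$. Take $\boldsymbol s$, $\boldsymbol\Phi$ and the tie rule as in Theorem 1. With probability greater than $1-e^{-\mathrm c_0N}$, OMP$_\infty$ halts within $2m$ iterations and returns $\boldsymbol s$.*

*Proof.* Take $\alpha=1$ in Section III-D. Outside $E_{\rm fail}$, the stopped run ends at the first zero residual with $\hat{\boldsymbol s}=\boldsymbol s$, so it is the run of OMP$_\infty$. □

## V. Discussions

The proof never describes how one wrong selection influences the next. All of that dependence is handled by the disjointness of the events $G_D$. Stopping at the $k$-th wrong atom also removes the sum over the number of wrong atoms in [1], together with the calculus appendix used there to control that sum.

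The deterministic analyses [4]–[7] track the decay of the residual against the sizes of the coefficients of $\boldsymbol s$. Here those sizes play no role, and (1) is the only quantitative fact needed about OMP. No upper isometry bound is used, and $\sigma$ may be any positive constant.

As in [1] and [2], the guarantee concerns one signal chosen independently of the matrix, with noise-free measurements. We have not optimized the constants.

## Appendix

This appendix is not needed when the RIP of order $2m$ is assumed, as it is in [1]. It uses a standard net argument, as in [10], to derive $(R)$ for $m<d/2$ from $(P_0)$, $(P_2)$ and the following property of [1], with positive constants $\tau,\mathrm c',\mathrm C'$.

- $(P_3)$ For $N\ge\mathrm C'm\ln\frac dm$, each given $N\times m$ submatrix has least singular value at least $\tau$, except with probability $e^{-\mathrm c'N}$.

Fix disjoint index sets $U,V$ of size $m$. For a fixed unit vector $\boldsymbol u$, property $(P_2)$ gives

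$$\mathbb E\,e^{\mathrm c_2N\langle\varphi_j,\boldsymbol u\rangle^2/2}\le1+\int_1^\infty2y^{-2}\,dy=3.$$

By $(P_0)$ and Markov's inequality, $\mathbb P\{\|\boldsymbol\Phi_V^T\boldsymbol u\|>\tau/4\}\le3^me^{-\mathrm c_2\tau^2N/32}$.

Condition on $\boldsymbol\Phi_U$, and apply this bound to a $\frac12$-net of the unit sphere of its range with at most $5^m$ points. Except with probability $15^me^{-\mathrm c_2\tau^2N/32}$, we obtain $\|\boldsymbol\Phi_V^T\boldsymbol u\|\le\frac\tau2\|\boldsymbol u\|$ throughout that range. If both submatrices also obey the bound in $(P_3)$, then $|\langle\boldsymbol\Phi_U\boldsymbol x,\boldsymbol\Phi_V\boldsymbol y\rangle|\le\frac12\|\boldsymbol\Phi_U\boldsymbol x\|\|\boldsymbol\Phi_V\boldsymbol y\|$ for all $\boldsymbol x,\boldsymbol y$. Hence

$$\|\boldsymbol\Phi_U\boldsymbol x+\boldsymbol\Phi_V\boldsymbol y\|^2\ge\tfrac12\left(\|\boldsymbol\Phi_U\boldsymbol x\|^2+\|\boldsymbol\Phi_V\boldsymbol y\|^2\right)\ge\tfrac{\tau^2}{2}\left(\|\boldsymbol x\|^2+\|\boldsymbol y\|^2\right).$$

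Put $\sigma=\tau/\sqrt2$ and $\mathrm c_1=\frac12\min\{\mathrm c',\mathrm c_2\tau^2/32\}$. By a union bound over $U,V$, and since $d/m>2$, the matrix fails to be regular with probability at most

$$(ed/m)^{2m}\,(2+15^m)\,e^{-2\mathrm c_1N}\le(d/m)^{11m}e^{-2\mathrm c_1N}.$$

Thus $(R)$ holds with $\mathrm C_1=\max\{\mathrm C',11/\mathrm c_1\}$. □
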